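# BEST POSSIBLE WORST-CASE RATES FOR ε-CONTROLLED FEASIBLE DIRECTIONS ALGORITHMS WITH VERTEX DIRECTIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much can be gained by redesigning the antijamming rule and the step length rule in the linear programming method of feasible directions. Consider smooth convex problems with a Slater point, a bounded initial level set and growth of order $r\ge2$. When the directions are vertex solutions of the linear programs, the best possible worst-case order of the cost error after $i$ iterations is $i^{-r/(r-1)}$. The lower bound holds for all rules at once, on one problem in three variables, from an open set of starting points. It is attained by a rule without memory. The same rule converges linearly when the cost is strongly convex, although even then no rule has a uniform bound of better order than $i^{-2}$.

## 1. Introduction

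Methods of feasible directions which take account only of the active constraints can jam at a nonoptimal point [16]. The standard remedy, due to Zoutendijk [17], is to include all the constraints which are within $\varepsilon$ of being active, and to adjust $\varepsilon$ as the computation proceeds. Zoutendijk carried $\varepsilon$ over from one iteration to the next, while Polak [14] recomputed it each time. Following Klessig [11], Polak and Tishyadhigama [15] gave a convergence theory for such algorithms, which they called *ε-controlled*. Their model leaves great freedom in the choice of tolerances and step lengths, and their theorems show that accumulation points are stationary. This raises the question of how fast a method can be made by the best use of that freedom.

The closest earlier results concern particular rules. Pironneau and Polak [13] showed, under convexity assumptions, that Zoutendijk's Procedure 1 converges linearly when the solution is a vertex of the constraint set, that his Procedure 2 can be sublinear, and that two modifications of their own converge linearly. Chaney [3] extended the linear rates to problems satisfying second order conditions, and Allwright [1] studied global rates for a feasible directions method on convex problems.

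More is known about lower bounds for other methods. For the Frank–Wolfe method there are bounds in small dimension for specified step length rules [2,8], and oracle bounds in large dimension [6]. For the active set method there is a bound, growing with the dimension, which holds for all pivot rules [4]. None of these results limits the class of all antijamming rules.

In this paper we keep the direction finding linear program of [15], allow any polytope as its normalization set, and let the tolerances and step lengths be arbitrary. They may depend on the whole past, and even on the solution. We require that the value of each linear program be negative, that the direction be a vertex solution, and that the iterates remain feasible and no costlier than the starting point. For smooth convex problems with a Slater point and a bounded initial level set, we obtain three results.

(i) For each $r\ge2$ there is a problem in three variables, with three constraints and growth of order $r$, on which every such sequence starting in a certain open set has error at least $ci^{-r/(r-1)}$ for all $i\ge1$. For $r=2$ the data are linear or quadratic. Thus quadratic growth does not enable any rule to guarantee linear convergence.

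(ii) A one step rule attains this order on all problems with growth of order $r$, without knowledge of $r$. Hence memory cannot improve the worst-case order.

(iii) The same rule converges linearly if the cost is strongly convex, or if the second order sufficiency condition holds for every multiplier. Neither linear independence nor strict complementarity is needed. However, on strongly convex quadratic programs with uniformly bounded data, no rule has a uniform bound of better order than $i^{-2}$.

## 2. A Lower Bound for ε-controlled Sequences

We consider the problem

(1) $$\min\{f^0(z)\mid f^j(z)\le0,\ j=1,\dots,m\},$$

with $f^j:\mathbb R^n\to\mathbb R$, and denote its feasible set by $\Omega$. Let $S$ be a polytope containing the origin in its interior. In [15], $S$ is the cube $[-1,1]^n$. For $z\in\Omega$ and $\varepsilon\ge0$, let

(2) $$J(\varepsilon,z)\triangleq\{j\in\{1,\dots,m\}\mid f^j(z)\ge-\varepsilon\},$$

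(3) $$\theta(\varepsilon,z)\triangleq\min_{h\in S}\max\{\langle\nabla f^j(z),h\rangle\mid j\in J(\varepsilon,z)\cup\{0\}\}.$$

The function $\theta$ is nonpositive and nondecreasing in $\varepsilon$. It vanishes exactly when the origin is in the convex hull of the gradients appearing in (3). We denote the polytope of minimizers in (3) by $H(\varepsilon,z)$. Its vertices correspond to the optimal vertices of the usual linear programming form of (3).

Given a starting point $z_0\in\Omega$, let $\Omega_0\triangleq\{z\in\Omega\mid f^0(z)\le f^0(z_0)\}$.

(4) **Assumption.** The functions $f^0,\dots,f^m$ are convex and have locally Lipschitz gradients, $\Omega_0$ is bounded, and there is a $\bar z$ with $f^j(\bar z)<0$ for $j=1,\dots,m$. ###

Under (4), the solution set is $\Delta=\{z\in\Omega\mid\theta(0,z)=0\}$. We write $\delta(z)$ for $f^0(z)$ minus the optimal value, and $d(z)$ for the distance from $z$ to $\Delta$. Norms are Euclidean. The problem has *growth of order $r$* if, for some $\sigma>0$,

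(5) $$\delta(z)\ge\sigma d(z)^r\quad\text{for all }z\in\Omega_0.$$

(6) **Definition.** A finite or infinite sequence $\{z_i\}\subset\Omega_0$ is *ε-controlled* if each of its steps has the form $z_{i+1}=z_i+\lambda_ih_i$, where $\lambda_i\ge0$ and, for some $\varepsilon_i\ge0$,
$$\theta(\varepsilon_i,z_i)<0,\qquad h_i\in H(\varepsilon_i,z_i).$$
It is *basic* if, in addition, each $h_i$ is a vertex of $H(\varepsilon_i,z_i)$. ###

For the rest of this section $n=3$, and we write $z=(x,y,w)$ and $h=(\xi,\eta,\omega)$. We may assume that, for some $R\ge1$,

(7) $$[-1,0]\times[-1,1]^2\ \subset\ S\ \subset\ [-1,R]\times[-R,R]^2.$$

The cube satisfies (7) with $R=1$. For any other polytope, take a point $p$ in the relative interior of a facet. Take independent vectors $e_2,e_3$ parallel to this facet, so short that $p\pm e_2\pm e_3$ and $\pm e_2\pm e_3$ all lie in $S$. Then (7) holds in the basis $-p,e_2,e_3$. A linear change of variables, applied to the problem and to $S$, preserves (4) and (6), and changes only the constant in (5).

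The following lemma shows that directions have a large transverse component, even when the gain from that component is very small.

(8) **Lemma.** Let $h\in H(\varepsilon,z)$ with $\xi\le0$, and let $v\ne0$ have first component zero. Suppose that either

(a) $\langle\nabla f^j(z),v\rangle<0$ for all $j\in J(\varepsilon,z)\cup\{0\}$, or

(b) all these scalar products are zero and $h$ is a vertex of $H(\varepsilon,z)$.

Then $\max\{|\eta|,|\omega|\}\ge1$.

**Proof.** Otherwise, by (7), $h\pm tv\in S$ for small $t>0$. In case (a), $h+tv$ gives a smaller value in (3) than $h$ does. In case (b), $h$ is the midpoint of two distinct points of $H(\varepsilon,z)$. Both are impossible. ###

Fix $r\ge2$ and consider problem (1) with

(9) $$f^0=y+w^2,\qquad f^1=4(|x|^r+w^2-y),\qquad f^2=w-y,\qquad f^3=-w-y.$$

On $\Omega$ we have $|x|^r\le y\le f^0$ and $|w|\le y$. Hence the origin is the only solution, $\delta=f^0$, and (4) holds with $\bar z=(0,1,0)$. If $f^0(z_0)\le1$, then (5) holds with $\sigma=3^{-r/2}$.

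The level set $\{z\in\Omega\mid f^0(z)\le t\}$ is a channel of length about $t^{1/r}$ and width about $t$, with walls $f^2=0$ and $f^3=0$. We shall see that a tolerance which includes both walls yields no descent direction, while a smaller tolerance yields only a short advance along the channel. To measure the advance, let
$$V(z)\triangleq x-3y,\qquad \tau\triangleq\frac1{400R}.$$

(10) **Essential Properties of Problem (9).** Suppose that $z\in\Omega$, $f^0(z)\le\tau$, $V(z)>0$ and $\theta(\varepsilon,z)<0$. Let $z^+=z+\lambda h\in\Omega$, with $\lambda\ge0$ and $h\in H(\varepsilon,z)$. If $w=0$, suppose also that $h$ is a vertex of $H(\varepsilon,z)$. Put $J=J(\varepsilon,z)$ and $s=\operatorname{sgn}w$, with $\operatorname{sgn}0=0$. Then the following hold.

(i) $\varepsilon<y+|w|$, and $J$ contains at most one of the indices $2,3$. If it contains one, then $w\neq0$ and the corresponding gradient is $(0,-1,s)$.

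(ii) If $V(z^+)<V(z)$, then $1\in J$ and $y<3x^r$.

(iii) If $V(z^+)<V(z)$, then $V(z)-V(z^+)\le4y$.

**Proof.** Note that $x>0$ and $|w|\le y\le\tau$.

(i) We have
$$\nabla f^0(z)+(\tfrac12-w)\nabla f^2(z)+(\tfrac12+w)\nabla f^3(z)=0,$$
and the coefficients are positive. Since $\theta(\varepsilon,z)<0$, the set $J$ cannot contain both $2$ and $3$. These two constraints have the values $-y\pm|w|$, and (i) follows.

(ii) Since $V$ decreases, $3\eta>\xi\ge-1$, so that $\eta>-1/3$. Suppose that $1\notin J$. By (i), the vector $(0,-\frac12,-s)\in S$ then shows that $\theta(\varepsilon,z)\le-\frac12$. Hence $\eta+2w\omega\le-\frac12$, and
$$\eta\le-\tfrac12+2\tau R<-\tfrac13,$$
which is a contradiction. Thus $1\in J$, and by (i),
$$4(y-x^r-w^2)\le\varepsilon<y+|w|\le2y.$$
Consequently $y<2x^r+2w^2\le2x^r+y/3$, which gives $y<3x^r$.

(iii) From $\eta+2w\omega\le\theta(\varepsilon,z)<0$ we get $\eta\le2\tau|\omega|$. Hence $\eta\le|\omega|/6$ and $-1/3<\eta<1$.

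We claim that $-\xi\le|\omega|$. This is clear if $\xi>0$, so let $\xi\le0$. If $w\ne0$, the vector $v=(0,0,-s)$ satisfies (8)(a), because of (i). If $w=0$, then $J=\{1\}$ and $v=(0,0,1)$ satisfies (8)(b). Since $|\eta|<1$, Lemma (8) gives $|\omega|\ge1\ge-\xi$, as claimed. Therefore
$$V(z)-V(z^+)=\lambda(3\eta-\xi)\le\tfrac32\lambda|\omega|.$$
Since $z$ and $z^+$ are both feasible,
$$\lambda|\omega|=|w^+-w|\le y^++y=2y+\lambda\eta\le2y+\tfrac16\lambda|\omega|.$$
Thus $\lambda|\omega|\le12y/5$, and $V(z)-V(z^+)\le18y/5\le4y$. ###

These properties make no reference to the way in which $\varepsilon$ and $\lambda$ were chosen. They lead directly to the lower bound.

(11) **Theorem.** Consider problem (9), with $r\ge2$ and $S$ satisfying (7). Let $z_0\in\Omega$ satisfy $f^0(z_0)\le\tau$ and $V(z_0)>0$. Then every basic ε-controlled sequence starting at $z_0$ satisfies, for all $i$,

(12) $$\delta(z_i)\ \ge\ \big[V(z_0)^{1-r}+12(r-1)4^r\,i\big]^{-r/(r-1)}.$$

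In particular, for $r=2$, $\ \delta(z_i)\ge[V(z_0)^{-1}+192\,i]^{-2}$.

**Proof.** Consider a step from $z$ to $z^+$ with $V\triangleq V(z)>0$, and put $V^+\triangleq V(z^+)$. We show that $V^+>0$ and

(12a) $$(V^+)^{1-r}-V^{1-r}\le12(r-1)4^r.$$

This is clear if $V^+\ge V$, so suppose that $V^+<V$. Since $0<x<1$, (10)(ii) gives $x^2\ge x^r>y/3\ge121y^2$. Hence $x\ge11y$, $V\ge8y$ and $x=V+3y\le2V$. By (10)(ii) and (iii),
$$V^+\ge V/2,\qquad V-V^+\le12x^r\le12(2V)^r.$$
By the mean value theorem, the left side of (12a) is at most $(r-1)(V/2)^{-r}\cdot12(2V)^r$. This proves (12a).

By induction, $V(z_i)>0$ and $V(z_i)^{1-r}\le V(z_0)^{1-r}+12(r-1)4^ri$ for all $i$. Since $\delta(z_i)\ge x_i^r\ge V(z_i)^r$, we obtain (12). ###

For every small $t>0$, the admissible starting points include a neighborhood of $(t,2t^r,0)$.

The Polak and Zoutendijk algorithms, as stated in [15], accept any solution of (3). For their step lengths, the vertex condition is almost always unnecessary.

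(13) **Corollary.** Let $S$ be the cube and let $\beta\in(0,1)$. Let $z_0$ be as in Theorem (11), with $w_0$ outside the countable ring $\mathbb Z[\beta]$. Then (12) holds for every ε-controlled sequence starting at $z_0$, basic or not, whose step lengths belong to $\{1,\beta,\beta^2,\dots\}$.

**Proof.** Suppose that $V(z_i)>0$ and $w_i\notin\mathbb Z[\beta]$, and let $s=\operatorname{sgn}w_i\neq0$. By (10)(i), moving $h$ in the direction $(0,0,-s)$ strictly decreases every scalar product in (3). Since $S$ is the cube, $\omega_i=-s$. Hence $w_{i+1}=w_i-s\lambda_i\notin\mathbb Z[\beta]$. The vertex condition in (10) is needed only when $w=0$, so the induction in the proof of Theorem (11) goes through. ###

(14) **Remark.** Some restriction on ties is necessary in Theorem (11). Let $r=2$, let $S$ be the cube, and let $z=(x,x^2,0)$ with $x>0$ small. Then $H(0,z)$ is the segment $\{(-1,-8x/5,\omega)\mid|\omega|\le1\}$. Its midpoint, with $\lambda=2x/5$, leads to the point of the same form with $x$ replaced by $3x/5$. ###

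## 3. A One Step Algorithm Which Attains the Bound

We return to arbitrary $n$. The algorithms in [15] take the first tolerance in a geometric sequence which passes the test $\theta(\varepsilon,z)\le-\varepsilon$. Such a tolerance guarantees a step length of order $\varepsilon$, and hence a decrease of order $\varepsilon|\theta(\varepsilon,z)|$. We shall maximize this product instead. A similar balance between slope and available room is used in [10] to select working sets for support vector machines.

Given $\alpha\in(0,1)$ and $\bar\varepsilon>0$, define, for $z\in\Omega$ with $\theta(0,z)<0$,

(15) $$\Phi(z)\triangleq\max\{\varepsilon|\theta(\varepsilon,z)|\ :\ \varepsilon=\alpha^k\bar\varepsilon,\ k=0,1,\dots;\ \theta(\varepsilon,z)\le-\varepsilon\}.$$

The maximum exists, since $\theta(\varepsilon,z)=\theta(0,z)$ for small $\varepsilon$. The sets $J(\varepsilon,z)$ are nested, so that (15) involves at most $m+1$ distinct linear programs.

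(16) **Algorithm.**

*Parameters:* $\alpha,\beta,\gamma\in(0,1)$, $\bar\varepsilon>0$.

*Step 0:* Select $z_0\in\Omega$ and set $i=0$.

*Step 1:* If $\theta(0,z_i)=0$, stop.

*Step 2:* Find an $\varepsilon_i$ which attains the maximum in (15) at $z_i$, and an $h_i\in H(\varepsilon_i,z_i)$.

*Comment:* Any such $h_i$ will do. If vertices are chosen, the sequence is basic.

*Step 3:* Find the largest $\lambda_i\in\{1,\beta,\beta^2,\dots\}$ such that $z_i+\lambda_ih_i\in\Omega$ and
$$f^0(z_i+\lambda_ih_i)-f^0(z_i)\le\gamma\lambda_i\theta(\varepsilon_i,z_i).$$

*Step 4:* Set $z_{i+1}=z_i+\lambda_ih_i$, increase $i$ by one and go to Step 1. ###

Under (4), we fix positive constants as follows.

- $S$ contains the ball of radius $\rho_1$ about the origin and lies in the ball of radius $\rho_2$.
- On $\Omega_0+S$, all the gradients are bounded by $G$ and are Lipschitz with constant $L$.
- $f^j(\bar z)\le-b$ for $j=1,\dots,m$, and $M\ge\max\{b,\delta(\bar z),\delta(z_0)\}$.
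- The diameter of $\Omega_0\cup\{\bar z\}$ is at most $D$.

The positive constants $c_1,\dots,c_4$ below depend only on these quantities and on the parameters of the algorithm.

(17) **Essential Properties of Algorithm (16).** Suppose that (4) holds and let $z\in\Omega_0\setminus\Delta$.

(i) Each step satisfies $\delta(z_{i+1})\le\delta(z_i)-c_1\Phi(z_i)$.

(ii) If $t,u>0$ and $\theta(t,z)\le-u$, then $\Phi(z)\ge\alpha u\min\{t,u,\bar\varepsilon\}$.

(iii) With $c_2\triangleq b/(4M)$, we have $\theta(c_2\delta(z),z)\le-c_3\delta(z)/d(z)$.

(iv) $\Phi(z)\ge c_4\delta(z)^2/d(z)$.

**Proof.** (i) Drop the subscript $i$ and write $\theta=\theta(\varepsilon,z)$. Let
$$\kappa\triangleq\min\Big\{\frac{2(1-\gamma)}{L\rho_2^2},\ \frac1{G\rho_2}\Big\}.$$
Since $\varepsilon\le|\theta|\le G\rho_2$, we have $\kappa\varepsilon\le1$. Let $0<\lambda\le\kappa\varepsilon$. For $j\in J(\varepsilon,z)\cup\{0\}$,
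$$f^j(z+\lambda h)-f^j(z)\le\lambda\theta+\tfrac12L\rho_2^2\lambda^2\le\gamma\lambda\theta.$$
For the other indices, $f^j(z+\lambda h)<-\varepsilon+G\rho_2\lambda\le0$. Hence Step 3 yields a step length of at least $\beta\kappa\varepsilon$, and (i) holds with $c_1=\beta\gamma\kappa$.

(ii) Let $t'=\min\{t,u,\bar\varepsilon\}$ and take $\varepsilon=\alpha^k\bar\varepsilon$ in $(\alpha t',t']$. Then $\theta(\varepsilon,z)\le\theta(t,z)\le-u\le-\varepsilon$, so that $\Phi(z)\ge\varepsilon u$.

(iii) Write $\delta=\delta(z)$ and $d=d(z)$. Let $z^*$ be the solution nearest to $z$, and put

(18) $$\tilde z\triangleq z^*+\frac{\delta}{2M}(\bar z-z^*).$$

By convexity, $f^0(\tilde z)\le f^0(z)-\delta/2$ and $f^j(\tilde z)\le-2c_2\delta$ for $j\ge1$. Since $c_2\le1/4$, it follows that
$$\langle\nabla f^j(z),\tilde z-z\rangle\le f^j(\tilde z)-f^j(z)\le-c_2\delta\quad\text{for }j\in J(c_2\delta,z)\cup\{0\}.$$
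Since $\delta\le Gd$, we have $\|\tilde z-z\|\le(1+GD/(2M))d$. Taking $h=\rho_1(\tilde z-z)/\|\tilde z-z\|$ in (3) proves (iii), with $c_3=\rho_1c_2/(1+GD/(2M))$.

(iv) This follows from (ii) and (iii), with $c_4=\alpha c_3\min\{c_2,\ c_3/D,\ \bar\varepsilon/M\}$. ###

(19) **Theorem.** Suppose that (4) holds and that $\{z_i\}$ is constructed by Algorithm (16). Then $\delta(z_i)\le D/(c_1c_4\,i)$ for $i\ge1$. If (5) also holds, with $r\ge2$, then

(20) $$\delta(z_i)\le\Big[\frac{r-1}{r}\,c_1c_4\,\sigma^{1/r}\,i\Big]^{-r/(r-1)}\quad\text{for }i\ge1.$$

**Proof.** Write $\delta_i=\delta(z_i)$. By (17)(i) and (iv),
$$\delta_i-\delta_{i+1}\ge c_1c_4\,\delta_i^2/d(z_i)\ge c\,\delta_i^{1+q}.$$
Here we may always take $q=1$ and $c=c_1c_4/D$. Under (5) we may take $q=1-1/r$ and $c=c_1c_4\sigma^{1/r}$. As long as $\delta_{i+1}>0$, the convexity of $t\mapsto t^{-q}$ gives
$$\delta_{i+1}^{-q}\ge\delta_i^{-q}+q\delta_i^{-q-1}(\delta_i-\delta_{i+1})\ge\delta_i^{-q}+qc.$$
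Hence $\delta_i\le(qci)^{-1/q}$. ###

The exponents in (12) and (20) agree. Since $r$ is arbitrary in Theorem (11), it also follows that no rule producing basic ε-controlled sequences can guarantee an exponent greater than one under (4) alone.

(21) **Remark.** Algorithm (16) retains the qualitative conclusion of [15] when the $f^j$ are merely continuously differentiable. If $\theta(0,\hat z)<0$, there is a $t>0$ with $\theta(t,z)\le-t$ for all feasible $z$ near $\hat z$. The proof of (17)(ii) uses no convexity, so $\Phi$ is bounded away from zero at these points. Since $\theta$ is locally bounded, the selected tolerance is also bounded away from zero. By continuity of the gradients, so are the step length and the decrease in cost. Since the costs are monotone, $\hat z$ cannot be an accumulation point. ###

(22) **Remark.** Problem (9), with $r=2$, is easy for a method whose subproblem contains the constraint values, as in [12]. Let $p$ minimize
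$$\max\Big\{\langle\nabla f^0(z),p\rangle,\ \max_{j\ge1}\,[f^j(z)+\langle\nabla f^j(z),p\rangle]\Big\}+4\|p\|^2.$$
All the Hessians in (9) have norm at most $8$. Hence the minimum value bounds $f^0(z+p)-f^0(z)$ and each $f^j(z+p)$, $j\ge1$, from above. Try the vectors $t(\tilde z-z)$, with $t\in[0,1]$ and $\tilde z$ as in (18). By (5), the minimum value is at most $(-c_2t+Ct^2)\delta(z)$ for a constant $C$. Thus the iteration $z\mapsto z+p$ is feasible and converges linearly. ###

## 4. Strong Convexity and Second Order Conditions

We now show that a somewhat stronger hypothesis than quadratic growth removes the obstruction on each individual problem. Let $z^*\in\Delta$ and $I\triangleq J(0,z^*)$. For $J\subset I$, let $W(J)$ be the set of $\nu=(\nu_0,\dots,\nu_m)\ge0$ such that

(23) $$\sum_j\nu_j=1,\qquad \nu_j=0\ \text{ for }j\notin J\cup\{0\},\qquad\sum_j\nu_j\nabla f^j(z^*)=0.$$

Thus $W(I)$ is the nonempty set of normalized multipliers.

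We shall use Hoffman's theorem [9]: for a fixed, consistent, finite system of linear equations and inequalities, the distance from any point to the solution set is at most a constant times the violation of the system at that point. Its use in Case 2 below adapts the known error bounds for degenerate Kuhn–Tucker systems [5,7].

(24) **Theorem.** Suppose that (4) holds and that either

(a) $f^0$ is strongly convex, or

(b) the $f^j$ are twice continuously differentiable and, at some $z^*\in\Delta$,
$$\Big\langle v,\sum_j\nu_j\nabla^2f^j(z^*)v\Big\rangle>0$$
for every $\nu\in W(I)$ and every $v\neq0$ such that $\langle\nabla f^j(z^*),v\rangle\le0$ for all $j\in I\cup\{0\}$.

Then there is a $c\in(0,1)$, depending on the problem, such that every step of Algorithm (16) satisfies $\delta(z_{i+1})\le(1-c)\delta(z_i)$.

**Proof.** Put $F_j(z)\triangleq f^j(z)-f^j(z^*)$. Then $F_0=\delta$, and $F_j=f^j$ for $j\in I$. For $\nu\in W(I)$, the point $z^*$ minimizes $\sum_j\nu_jF_j$. Evaluating this function at $\bar z$ gives

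(25) $$(1-\nu_0)b\le\nu_0M,\qquad\text{so that}\qquad\nu_0\ge b/(b+M).$$

We first show that there are $\sigma_0,t_0>0$ such that

(26) $$\sum_j\nu_jF_j(z)\ge\sigma_0\|z-z^*\|^2$$

for all $\nu\in W(I)$ and all $z\in\Omega$ with $\|z-z^*\|\le t_0$ and $\delta(z)\le t_0\|z-z^*\|$.

In case (a) this follows from (25) and strong convexity. In case (b), suppose that it fails for $\sigma_0=t_0=1/k$ at a pair $(\nu^k,z^k)$, for every $k$. Along a subsequence, $\nu^k\to\nu\in W(I)$ and $(z^k-z^*)/\|z^k-z^*\|\to v$. First order expansion gives $\langle\nabla f^j(z^*),v\rangle\le0$ for $j\in I\cup\{0\}$. Second order expansion gives $\langle v,\sum_j\nu_j\nabla^2f^j(z^*)v\rangle\le0$. This contradicts (b).

Since $\delta\ge\sum_j\nu_jF_j$ on $\Omega$, (26) shows that $z^*$ is an isolated solution. By convexity it is the only one, and $d(z)=\|z-z^*\|$.

By (17)(i), it suffices to bound $\Phi/\delta$ away from zero on $\Omega_0\setminus\{z^*\}$. Outside any neighborhood of $z^*$, this follows from (17)(iv) and compactness. We therefore take $d=d(z)$ small, and write $\delta=\delta(z)$.

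For small $d$ and $\varepsilon$ we have $J(\varepsilon,z)\subset I$. Since $I$ has finitely many subsets, separation and continuity yield a $c_5>0$ such that, for small $d$ and $\varepsilon$,

(27) $$W(J(\varepsilon,z))=\emptyset\quad\text{implies}\quad\theta(\varepsilon,z)\le-c_5.$$

*Case 1: $W(J(c_2\delta,z))=\emptyset$.* For small $d$, (27) and (17)(ii) give $\Phi(z)\ge\alpha c_5c_2\delta$.

*Case 2: there is a $\nu\in W(J(c_2\delta,z))$.* By (23), (25) and the definition of $c_2$,
$$\nu_0\delta=\sum_{j\ge0}\nu_jF_j(z)-\sum_{j\ge1}\nu_jf^j(z)\le\tfrac12Ld^2+(1-\nu_0)c_2\delta\le\tfrac12Ld^2+\tfrac14\nu_0\delta.$$
Hence $\delta\le c_6d^2$, with $c_6=L(b+M)/b$. In particular, (26) applies at $z$ when $d$ is small.

Let $\varepsilon=td$, where $t\in(0,1]$ is a constant to be chosen, and let $J=J(\varepsilon,z)$. Suppose that $\theta(\varepsilon,z)>-\varepsilon$. For small $d$, (27) shows that $W(J)\neq\emptyset$. By the minimax theorem applied to (3), there are weights $\mu_j\ge0$, supported on $J\cup\{0\}$ and with sum one, such that
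$$\Big\|\sum_j\mu_j\nabla f^j(z)\Big\|\le\varepsilon/\rho_1.$$
It follows that $\|\sum_j\mu_j\nabla f^j(z^*)\|\le(\rho_1^{-1}+L)d$. Hoffman's theorem gives a $\nu'\in W(J)$ with $\sum_j|\mu_j-\nu'_j|\le c_7d$. There are only finitely many systems (23), so $c_7$ is independent of $z$ and $t$.

If $d\le t/c_6$, then $\delta\le\varepsilon$, and hence $|F_j(z)|\le\varepsilon$ for all $j\in J\cup\{0\}$. By (26) and convexity,
$$\sigma_0d^2\le\sum_j\nu'_jF_j(z)\le\Big\langle\sum_j\mu_j\nabla f^j(z),\,z-z^*\Big\rangle+c_7d\,\varepsilon\le(\rho_1^{-1}+c_7)\,t\,d^2.$$
We fix $t<\sigma_0/(\rho_1^{-1}+c_7)$, which makes this impossible. Thus $\theta(td,z)\le-td$ for small $d$, and (17)(ii) gives
$$\Phi(z)\ge\alpha t^2d^2\ge\alpha t^2\delta/c_6.$$
This completes the proof. ###

(28) **Remark.** The requirement in (24)(b) cannot be waived for even one multiplier. In problem (9) with $r=2$, the Kuhn–Tucker multipliers are $(u,\frac12-2u,\frac12-2u)$, $0\le u\le\frac14$. The vectors $v$ in (24)(b) are the nonzero multiples of $(1,0,0)$, and the second derivative of the Lagrangian along $(1,0,0)$ is $8u$. The condition therefore fails only for $u=0$, and yet Theorem (11) applies. ###

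The constant in Theorem (24) depends on the geometry of the active gradients. Our last result shows that no rule producing basic sequences can avoid some such dependence. For an integer $N\ge1$, let $a=1/(24N)$ and consider

(29) $$f^0=y+\tfrac12(x^2+y^2+w^2),\quad f^1=-y,\quad f^2=w-y-2ax,\quad f^3=-w-y-2ax.$$

This is the problem of projecting $(0,-1,0)$ onto a cone. The solution is the vertex $0$, and the three constraint gradients are linearly independent. When $f^0(z_0)\le2a^2$, Theorem (19) applies with $\bar z=(0,1,0)$ and
$$r=2,\quad\sigma=\tfrac12,\quad b=L=1,\quad M=\tfrac32,\quad D=2,\quad G=2+\rho_2.$$
Hence Algorithm (16) satisfies $\delta(z_i)\le C/i^2$ on all these problems, with $C$ independent of $N$.

(30) **Theorem.** Consider problem (29), with $S$ satisfying (7). Let $z_0\in\Omega$ satisfy $x_0\ge a$ and $f^0(z_0)\le2a^2$; for example, let $z_0=(a,a^2,0)$. Then every basic ε-controlled sequence starting at $z_0$ satisfies
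$$\delta(z_i)\ge\frac1{4608\,N^2}\quad\text{for all }i\le N.$$

**Proof.** On $\Omega_0$ we have $|x|\le2a$, $0\le y\le2a^2$ and $|w|\le y+2ax\le6a^2$. Consider a step from a point $z\in\Omega_0$ with $x\ge a/2$, and let $J=J(\varepsilon,z)$. Put $u=x/(2a)$, so that $|w|\le\frac14\le u\le1$. Then
$$\nabla f^0(z)+(1+y-u)\nabla f^1(z)+\frac{u-w}2\nabla f^2(z)+\frac{u+w}2\nabla f^3(z)=0,$$
with nonnegative coefficients.

If $J$ contained both $2$ and $3$, then $\varepsilon\ge y+2ax+|w|\ge y$. Hence $J$ would also contain $1$, and $\theta(\varepsilon,z)$ would vanish. Therefore $J$ contains at most one of $2,3$. If it contains one, then $w\neq0$ and the corresponding gradient is $(-2a,-1,s)$, where $s=\operatorname{sgn}w$.

It follows that $v=(0,|w|/2,-s)$ satisfies (8)(a) when $w\ne0$, and that $v=(0,0,1)$ satisfies (8)(b) when $w=0$. If the step decreases $x$, then $\xi<0$, and Lemma (8) gives $\max\{|\eta|,|\omega|\}\ge1$. Both ends of the step lie in $\Omega_0$, so $\lambda\le12a^2$. Since $\xi\ge-1$, the step decreases $x$ by at most $12a^2=a/(2N)$.

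By induction, $x_i\ge a(1-i/(2N))\ge a/2$ for $i\le N$. Hence $\delta(z_i)\ge a^2/8=1/(4608N^2)$. ###

## Conclusion

For basic ε-controlled sequences on problems satisfying Assumption (4), the best worst-case order under growth of order $r\ge2$ is $i^{-r/(r-1)}$. A one step algorithm attains it, and neither memory nor a better line search can improve it. Strong convexity permits linear convergence on each problem, but leaves the uniform order at $i^{-2}$.

The lower bounds use a flat face of the normalization set and a tolerance common to all the constraints. They do not cover the Euclidean normalization, or working sets which are not of the form (2). We have not determined the best possible rates in those settings.

## References

[1] J. C. Allwright, "A feasible direction algorithm for convex optimization: global convergence rates," J. Optimization Theory and Applications, 30, (1980) 1-18.

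[2] M. D. Canon and C. D. Cullum, "A tight upper bound on the rate of convergence of the Frank-Wolfe algorithm," SIAM J. Control, 6, (1968) 509-516.

[3] R. W. Chaney, "On the rate of convergence of some feasible direction algorithms," J. Optimization Theory and Applications, 20, (1976) 297-313.

[4] Y. Disser and N. Mosis, "An unconditional lower bound for the active-set method on the hypercube," arXiv:2502.18019, (2025).

[5] F. Facchinei, A. Fischer and C. Kanzow, "On the accurate identification of active constraints," SIAM J. Optimization, 9, (1998) 14-32.

[6] B. Grimmer and N. Liu, "Lower bounds for linear minimization oracle methods optimizing over strongly convex sets," arXiv:2602.22608, (2026).

[7] W. W. Hager and M. S. Gowda, "Stability in the presence of degeneracy and error estimation," Mathematical Programming, 85, (1999) 181-192.

[8] J. Halbey, D. Deza, M. Zimmer, C. Roux, B. Stellato and S. Pokutta, "Lower bounds for Frank-Wolfe on strongly convex sets," arXiv:2602.04378, (2026).

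[9] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," J. Research of the National Bureau of Standards, 49, (1952) 263-265.

[10] D. Hush and C. Scovel, "Polynomial-time decomposition algorithms for support vector machines," Machine Learning, 51, (2003) 51-71.

[11] R. Klessig, "A general theory of convergence for constrained optimization algorithms that use antizigzagging provisions," SIAM J. Control, 12, (1974) 598-608.

[12] O. Pironneau and E. Polak, "On the rate of convergence of certain methods of centers," Mathematical Programming, 2, (1972) 230-257.

[13] O. Pironneau and E. Polak, "Rate of convergence of a class of methods of feasible directions," SIAM J. Numerical Analysis, 10, (1973) 161-174.

[14] E. Polak, Computational Methods in Optimization: A Unified Approach, Academic Press, New York, (1971).

[15] E. Polak and S. Tishyadhigama, "New convergence theorems for a class of feasible directions algorithms," Memorandum No. UCB/ERL M78/25, University of California, Berkeley, (revised 1980).

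[16] P. Wolfe, "On the convergence of gradient methods under constraint," IBM J. Research and Development, 16, (1972) 407-411.

[17] G. Zoutendijk, Methods of Feasible Directions, Elsevier, Amsterdam, (1960).
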